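# Calibration Time for Optimal Virtual Signals: Minimax Limits for Redundant Gyroscopes with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrays of inexpensive gyroscopes can be fused into a virtual gyroscope whose coefficients are learned from a calibration record. The Scale-wise Variance Optimization (SVO) of Zhang, Cucci, Molinari and Guerrier learns them by minimizing a weighted sum of wavelet variances, and is consistent when the array and the scales stay fixed. This work determines how well any estimator can do with $p$ sensors and $T$ samples. We assume Gaussian errors whose spectral slopes lie, up to a fixed factor, between those of white noise and of a random walk, and that $T$ exceeds a constant multiple of $p$. For every weighting of the Haar scales, we find the minimax relative excess wavelet variance up to constant factors. At a single scale $\tau$ its order is $x+x^2$, where $x=(p-1)\tau/T$. The minimax order is always attained by capping the scales used by the SVO. Without the cap, the excess is at most of order $x+x^3$ when the largest scale $\tau$ is at most $T/4$. The cube is real: for large $x$ and $\tau\ge x^3$, we give weights and independent sensors for which the SVO loses a factor of order $x^3$ while the capped method loses a constant. Finally, in the white noise plus random walk model, no distortionless fusion rule, even a nonlinear or noncausal one, can guarantee twice the optimal wavelet variance at scale $\tau$ unless $T\ge(2/\sqrt3)(p-2)\tau$.

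**Index Terms.** Virtual Gyroscopes, Wavelet Variance, Inertial Sensor Calibration, Minimax Lower Bounds.

## I. Introduction

The main weakness of low-cost gyroscopes is their stability over long time-scales. Arrays offer a remedy, since a suitable linear combination of sensors can cancel much of their drift. The combination must however be learned from a calibration session, and long time-scales are those about which a finite session says the least.

Vaccaro and Zaki [1] estimate the coefficients under a white noise plus random walk model. Zhang et al. [2] dispense with the model: their SVO minimizes a weighted sum of empirical Wavelet Variances (WV). They prove consistency and asymptotic normality as the record length $T$ grows, with the number of sensors $p$ and the largest scale $\tau$ fixed. In their experiments, however, $x=(p-1)\tau/T$ exceeds one. It is therefore natural to ask what can be achieved at such sizes, and whether the SVO achieves it.

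For independent observations the answer is classical. Reed, Mallett and Brennan [3] showed that about $2p$ Gaussian snapshots bring minimum-variance weights within a factor two of optimal, and Mourtada [4] found the exact minimax risk of well-specified least squares. For dependent data, Bresler et al. [5] showed that the worst-case risk is inflated by the mixing time. Ziemann et al. [6] obtained sharp upper bounds once the record exceeds the dimension times a mixing length, which for wavelet coefficients confines them to small $x$. Burda and Jarosz [7] treat large dimensions when all channels share one autocorrelation function. None of these results describes an estimator that may use all scales of a record, from sensors with different spectra, to optimize a prescribed mixture of scales.

Considering the above, this work gives what is, to our knowledge, the first minimax analysis of the criterion of [2]. For Gaussian errors under a spectral slope condition, and $T$ above a constant multiple of $p$, our bounds match up to constants for every weight vector. They show that the SVO can only be improved by a constant factor when $x\le1$ and $T\ge4\tau$, but by an unbounded factor for large arrays and suitable weights. The lower bounds use only the error models simulated in [2].

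This work is organized as follows. Section II defines the problem. Section III proves the lower bounds, and Section IV studies the SVO and its capped version. Section V constructs the array on which the SVO is suboptimal and evaluates our explicit bound at the designs of [2]. Section VI concludes.

## II. Calibration of Virtual Gyroscope Signals

Let $X_t\in\mathbb R^p$ be the errors of $p\ge2$ gyroscopes and put $q=p-1$. Since each sensor has an unknown offset, we identify a calibration record of length $T\ge2$ with its increments $\Delta_t=X_t-X_{t-1}$, $t=2,\dots,T$. For $j=1,\dots,J$ and $\tau_j=2^{j-1}$, the Haar wavelet coefficients are

$$W_{j,t}=\frac1{2\tau_j}\sum_{l=0}^{\tau_j-1}(X_{t-l}-X_{t-l-\tau_j}).$$

Let $A_j=\operatorname{var}(W_{j,t})$, and let $\widehat A_j$ be the average of $W_{j,t}W_{j,t}^\top$ over the $M_j=T-2\tau_j+1$ available times. Given weights $\omega_j\ge0$ summing to one, let $A_0=\sum_j\omega_jA_j$. We write $B[v]=v^\top Bv$ for any matrix $B$.

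The optimal coefficients $c_0$ minimize $A_0[c]$ subject to $\mathbf 1^\top c=1$. The SVO estimator $\widehat c$ solves the same problem with $\widehat A_j$ in place of $A_j$. We measure the out-of-sample loss of coefficients summing to one by

$$L(c)=\frac{A_0[c]}{A_0[c_0]}-1=\frac{A_0[c-c_0]}{A_0[c_0]}.$$

Let $\langle\cdot\rangle$ denote the average over frequencies $\lambda\in[-\pi,\pi]$. We write scalar spectral densities as functions of $s=2|\sin(\lambda/2)|$, normalized so that their average is the variance. For $K\ge1$, the class $\mathcal P_K$ is defined by two conditions.

- **(A1)** $(\Delta_t)$ is centered, stationary and Gaussian, and for each $v\ne0$ the process $v^\top\Delta_t$ has a spectral density $d_v$ that is positive on $(0,2]$.
- **(A2)** $K^{-1}d_v(s)\le d_v(s')\le K(s'/s)^2d_v(s)$ whenever $0<s\le s'\le2$.

A random walk has constant $d_v$, flicker noise has $d_v\propto s$, and white noise has $d_v\propto s^2$. An AR(1) process with parameter $\phi\in(0,1)$ has $d_v\propto\theta^2s^2/(1+\theta^2s^2)$, where $\theta^2=\phi/(1-\phi)^2$. Let $\mathcal G$ consist of the nondegenerate finite sums of independent Gaussian white noise, random walk and AR(1) vector processes, with arbitrary innovation covariance matrices. Then $\mathcal G\subset\mathcal P_1$, and $\mathcal G$ contains both simulation models of [2].

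The WV of a standard random walk at scale $\tau$ is

$$r(\tau)=\frac{2\tau^2+1}{12\tau}\in[\tau/6,\tau/4].$$

Put $\bar r=\sum_j\omega_jr(\tau_j)$ and $w_j=\omega_jr(\tau_j)/\bar r$. We use $\mathbb E_w$ and $\Pr_w$ for averages over independent scales $\tau,\tau'$ that equal $\tau_j$ with probability $w_j$. With $x=q\tau/T$, $x'=q\tau'/T$ and $x_J=q\tau_J/T$, define

$$D=\mathbb E_w\min(x,x',1),\qquad m_k=\mathbb E_w(1+x)^{-k},\qquad \rho=\frac D{m_2}.\tag{1}$$

We will show that $\rho$ is the order of the minimax loss. For a single scale, $\rho=\min(x,1)(1+x)^2$, which is of order $x+x^2$.

Rescaling a criterion changes neither its minimizer nor $L$. We therefore set $B_{\tau_j}=A_j/r(\tau_j)$ and $A=\mathbb E_wB_\tau=A_0/\bar r$, with empirical versions $\widehat B_\tau$ and $\widehat A$. Then $B_\tau[v]=\langle k_\tau d_v\rangle$, where

$$k_\tau=\frac{4\sin^4(\tau\lambda/2)}{\tau^2r(\tau)s^4},\qquad \langle k_\tau\rangle=1,\qquad \langle k_\tau s^2\rangle=\frac1{2\tau r(\tau)}\le\frac3{\tau^2}.\tag{2}$$

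We will also use the identity $\langle(a+bs^2)^{-1}\rangle=\{a(a+4b)\}^{-1/2}$. It shows that $e_\theta=\theta/(1+\theta^2s^2)$ satisfies

$$\langle e_\theta\rangle\le\tfrac12,\qquad\langle e_\theta e_{\theta'}\rangle\le\tfrac12\min(\theta,\theta').\tag{3}$$

Finally, $\Lambda$ is the tridiagonal matrix of size $T-1$ with $2$ on the diagonal and $-1$ beside it. Its eigenvalues are $\ell_i=4\sin^2(\pi i/2T)\ge4i^2/T^2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $K$.

## III. Statistical Limits

In this section we use the coordinates $y_t=\mathbf 1^\top X_t/p$ and $z_t=O^\top X_t$, where the columns of $O$ form an orthonormal basis of $\mathbf 1^\perp$. The virtual signals with constant coefficients are exactly the signals $y_t-u^\top z_t$ with $u\in\mathbb R^q$.

Our first bound covers much more than constant coefficients. A *fusion rule* is any measurable map from the calibration record and an independent operating run, of any length, to an output signal. We only require it to be distortionless: adding any sequence $(\delta_t)$ to all sensors during operation adds $(\delta_t)$ to the output. Its risk is $V=\sum_j\omega_j\mathbb E\widetilde W_{j,t}^2$, where $\widetilde W_{j,t}$ are the Haar coefficients of the output error at any fixed time $t$.

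We need the following lemma, proved in Appendix A. It is a finite-sample, one-sided form of the Marchenko–Pastur fixed-point equation (see e.g. [7]).

**Lemma 1.** *Let $H=\sum_i\mu_i\zeta_i\zeta_i^\top$ be a finite sum with $\mu_i>0$ and independent $\zeta_i\sim\mathcal N(0,I_q)$. If $U=\lim_{\kappa\downarrow0}\mathbb E\operatorname{tr}(H+\kappa I)^{-1}$ is finite, then*

$$q-1\le\sum_i\frac{\mu_iU}{1+\mu_iU}.$$

**Theorem 1.** *Let $p\ge3$ and $x_0=(p-2)/\{T(\mathbb E_w\tau^{-2})^{1/2}\}$. Let the errors be the sum of Gaussian white noise with known covariance $\sigma^2I_p$, $\sigma>0$, and a Gaussian random walk with unknown innovation covariance $Q$. Every fusion rule satisfies*

$$\sup_Q\frac{V}{A_0[c_0]}\ge\begin{cases}(1-x_0/\sqrt3)^{-1},&x_0\le\sqrt3/2,\\ 1+4x_0^2/3,&x_0\ge\sqrt3/2.\end{cases}$$

*In particular, guaranteeing a factor two at a single scale $\tau$ requires $T\ge(2/\sqrt3)(p-2)\tau$.*

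*Proof:* We use a Gaussian prior, as in the least-squares lower bound of [4]. Fix $\theta>0$ and choose the unit of measurement so that $\sigma^2/p=\theta^2$. The white noise splits into independent components in $y$ and $z$. The model therefore contains

$$y_t=\beta^\top b_t+\varepsilon_t,\qquad z_t=Nb_t+n_t\qquad(\beta\in\mathbb R^q,\ N>0).$$

Here $b$ is a standard random walk in $\mathbb R^q$, $n$ is white noise, and $\varepsilon$ is a standard random walk plus white noise of variance $\theta^2$, all independent. By (2), the weighted WV of $\varepsilon$ satisfies

$$\nu\le\bar r(1+3\theta^2\mathbb E_w\tau^{-2}).$$

The signal $y-\beta^\top z/N$ shows that $A_0[c_0]\le\nu+\sigma^2|\beta|^2/N^2$.

Draw $\beta\sim\mathcal N(0,\kappa^{-1}I)$ and mark the operating run with primes. Since the rule is distortionless, its error is $\varepsilon'+\beta^\top b'$ plus a function of $z'$ and the record. Condition on the record and on $b,b',z'$. That function is then fixed, $\varepsilon'$ remains independent of $\beta$, and $\beta$ has conditional covariance $(H+\kappa I)^{-1}$. Here

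$$H=Z^\top(I+\theta^2\Lambda)^{-1}Z,$$

where $Z$ is the $(T-1)\times q$ matrix of increments of $b$. Since $b'$ is independent of $H$, the prior average of $V$ is at least $\nu+\bar r\,\mathbb E\operatorname{tr}(H+\kappa I)^{-1}$. Letting $N\to\infty$ and then $\kappa\downarrow0$ gives

$$\sup_Q\frac V{A_0[c_0]}\ge1+\frac{\bar rU}{\nu}\ge1+\frac U{1+3\theta^2\mathbb E_w\tau^{-2}}.\tag{4}$$

We may assume $U<\infty$. Apply Lemma 1 with $\mu_i=(1+\theta^2\ell_i)^{-1}$ and compare the sum, whose terms decrease, with an integral:

$$p-2\le T\Big\langle\frac U{1+U+\theta^2s^2}\Big\rangle\le\frac{TU}{2\theta\sqrt{1+U}}.$$

Given $u>0$, choose $\theta=Tu/\{2(p-2)\sqrt{1+u}\}$, which forces $U\ge u$. With $h=\sqrt3/(2x_0)$, the last fraction in (4) is at least $\{1/u+h^2u/(1+u)\}^{-1}$. If $h>1$, the choice $u=1/(h-1)$ gives $1/(2h-1)$. If $h\le1$, letting $u\to\infty$ gives $1/h^2$. These are the stated bounds. ∎

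**Remark 1.** Some restriction such as (A2) is needed for any uniform guarantee. In the argument leading to (4), let the coordinates of $b$ have unit-variance AR(1) increments with parameter tending to one. Their WV stays above that of a random walk, while $H$ converges in law to a multiple of $\zeta\zeta^\top$ with $\zeta\sim\mathcal N(0,I_q)$. For this limit $U=\infty$, even when $q=1$. Hence, under the conditions of [2] alone, the worst-case expected loss of every estimator is infinite for every $T$.

Theorem 1 is explicit, but it can be far from sharp when the weights involve distant scales. The next result has the right order for all weights.

**Theorem 2.** *There is a universal $c_*>0$ such that, for all $p\ge2$, $T\ge2$, $J$ and $\omega$, every estimator $\widetilde c$ of the coefficients satisfies $\sup_{\mathcal G}\mathbb EL(\widetilde c)\ge c_*\rho$.*

*Proof:* Let $g=\sum_i\gamma_i/(1+\theta_i^2s^2)$ be a finite sum with $\gamma_i,\theta_i>0$ and $\sum_i\gamma_i\le1$. Draw $\beta$ uniformly from $\{\pm q^{-1/2}\}^q$, and give the increments of $(y,z)$ the spectral density matrix

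$$gQ_\beta+2(1-g)I_p,\qquad Q_\beta=\begin{pmatrix}1&\beta^\top\\ \beta&I_q\end{pmatrix}.$$

This equals $Q_\beta+(1-g)(2I_p-Q_\beta)$, and $0\preceq Q_\beta\preceq2I_p$. The errors are thus a random walk plus finitely many AR(1) processes, and belong to $\mathcal G$.

We first bound the mutual information $\mathcal I$ between $\beta$ and the record. The law of $\Delta z$ does not depend on $\beta$. The spectral density of $\Delta y$ is $2-g$, and that of its residual given the whole process $\Delta z$ is $d=4(1-g)/(2-g)$. By the chain rule and Kolmogorov's prediction formula [8], $n$ consecutive values of this residual have entropy at least $\frac n2\{\log(2\pi e)+\langle\log d\rangle\}$. Conditioning only on the recorded part of $\Delta z$ cannot lower the entropy.

Now $\mathcal I$ is at most the average Kullback–Leibler divergence to any fixed law. Take the law under which $\Delta z$ is unchanged and $\Delta y$ is an independent i.i.d. $\mathcal N(0,2)$ sequence. With $\psi(g)=-g-\log(1-g)$, this gives

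$$\mathcal I\le\frac{T-1}2\Big\langle-\frac g2+\log\Big(1-\frac g2\Big)-\log(1-g)\Big\rangle\le\frac T2\langle\psi(g)\rangle.$$

By Pinsker's inequality, the posterior mean of $\sqrt q\beta_i$ has second moment at most twice the information about $\beta_i$. These informations sum to at most $\mathcal I$, because the coordinates are independent. Every estimator of $\beta$ therefore satisfies $\mathbb E|\widetilde\beta-\beta|^2\ge1-2\mathcal I/q$.

Next put $a=\mathbb E_w\langle k_\tau g\rangle\in(0,1)$. The normalized criterion of the signal $y-u^\top z$ is

$$a|u-\beta|^2+2(1-a)(1+|u|^2).$$

Its minimum is at most $4(1-a)$, and it exceeds its minimum by $(2-a)|u-a\beta/(2-a)|^2$. Taking $\widetilde\beta=(2-a)u/a$, we obtain

$$T\langle\psi(g)\rangle\le\frac q2\quad\Longrightarrow\quad\sup_{\mathcal G}\mathbb EL(\widetilde c)\ge\frac{a^2}{16(1-a)}.\tag{5}$$

Suppose first that $m_2\le1/26$. Take $g=(1+\theta^2s^2)^{-1}$ with $\theta=2T/q$. The premise of (5) holds since

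$$\langle\psi(g)\rangle\le\langle\log(1+\theta^{-2}s^{-2})\rangle=\int_0^{\theta^{-2}}\frac{dt}{\sqrt{t(t+4)}}\le\frac1\theta.$$

Jensen's inequality and (2) give $1-a\le\mathbb E_w\{12/(12+x^2)\}\le13m_2\le1/2$. The bound in (5) is then at least $1/(832m_2)\ge\rho/832$.

Suppose now that $m_2>1/26$. Put $\vartheta=\min(\tau,T/q)$, $\vartheta'=\min(\tau',T/q)$ and

$$\Theta=\mathbb E_w\min(\vartheta,\vartheta')=\int_0^{T/q}\Pr\nolimits_w(\vartheta>t)^2dt=\frac{TD}q.$$

Take $g=\gamma\,\mathbb E_we_\vartheta$ with $\gamma=\frac12\{q/(T\Theta)\}^{1/2}$. By the Cauchy–Schwarz inequality, $\sum_i\gamma_i=\gamma\,\mathbb E_w\vartheta\le1/2$. Hence $g\le1/2$ and $\psi(g)\le g^2$, so (3) gives $T\langle\psi(g)\rangle\le T\gamma^2\Theta/2=q/8$. Jensen's inequality and (2) give

$$a\ge\gamma\,\mathbb E_w\frac{\vartheta'}{1+3(\vartheta'/\tau)^2}\ge\frac\gamma4\mathbb E_w[\vartheta'1_{\vartheta'\le\vartheta}]\ge\frac{\gamma\Theta}8=\frac{\sqrt D}{16}.$$

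The bound in (5) is then at least $D/4096\ge\rho/(26\cdot4096)$. ∎

## IV. Coefficient Estimation

We now turn to upper bounds. Define $f_v(\tau)=\sup_{s\le1/\tau}d_v(s)$. This function is nonincreasing in $\tau$ and lies between $d_v(1/\tau)$ and $Kd_v(1/\tau)$. The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *Under (A1) and (A2), we have $B_\tau[v]\asymp f_v(\tau)$ and $k_\tau d_v\lesssim f_v(\tau)e_\tau$. Moreover, for $0\le s_0\le1$ and $s_1=\max(s_0,1/\tau)$,*

$$s_1\sup_{s\ge s_0}k_\tau d_v\ \lesssim\ (\tau s_1)^{-3}d_v(s_1)\ \lesssim\ \langle k_\tau d_v1_{s\ge s_0}\rangle.\tag{6}$$

**Lemma 3.** *Let $F$ be a matrix with $p$ columns and centered, jointly Gaussian entries, and let $G$ be an independent matrix of the same size. Suppose that, for each unit vector $v$, the covariance of $Fv$ has trace one and norm at most $1/(12p)$. Then $\mathbb E\lambda_{\min}\{(F+G)^\top(F+G)\}^{-4}$ is bounded by a universal constant.*

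We will repeatedly use Chebyshev's association inequality: two functions of $\tau$ have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.

**Theorem 3.** *There is $C_K$ such that, if $T\ge C_Kp$ and $T\ge4\tau_J$, the SVO satisfies*

$$\sup_{\mathcal P_K}\mathbb EL(\widehat c)\lesssim\frac{\min\{1,\mathbb E_w\min(x,x')\}}{m_3}\lesssim x_J+x_J^3.$$

*Proof:* Note that $M_j\ge T/2$. We first show that $\Gamma=\min_{v\ne0}\widehat A[v]/A[v]$ satisfies

$$\mathbb E\Gamma^{-4}\lesssim m_3^{-4}.\tag{7}$$

Let $s_0=C_Kp/T$. Split $(\Delta_t)$ into its spectral components on $\{s\ge s_0\}$ and $\{s<s_0\}$, which are independent by (A1). The matrix with rows $\{w_j/(M_jr(\tau_j))\}^{1/2}W_{j,t}^\top$ splits accordingly as $F+G$, and $\widehat A=(F+G)^\top(F+G)$.

Put $A'=\mathbb EF^\top F$, so that $A'[v]=\mathbb E_w\langle k_\tau d_v1_{s\ge s_0}\rangle$. The norm of a covariance matrix is at most the sum of the norms of its diagonal blocks. By (6),

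$$\|\operatorname{cov}(Fv)\|\le\frac2T\mathbb E_w\sup_{s\ge s_0}k_\tau d_v\lesssim\frac{A'[v]}{Ts_0}.$$

For $C_K$ large enough, Lemma 3 therefore applies to $FA'^{-1/2}$ and $GA'^{-1/2}$. Moreover $\tau s_1\lesssim1+x$ and $d_v(s_1)\ge f_v(\tau)/K$. Thus (6) and association give

$$A'[v]\gtrsim\mathbb E_w[(1+x)^{-3}f_v(\tau)]\gtrsim m_3A[v],$$

which proves (7).

Next put $D'=\mathbb E_w\min(x,x')$. The Gaussian fourth-moment formula, Parseval's identity, Lemma 2 and (3) give

$$\operatorname{var}\widehat A[v]\le\frac4T\mathbb E_w\langle k_\tau k_{\tau'}d_v^2\rangle\lesssim\frac1T\mathbb E_w[f_v(\tau)f_v(\tau')\min(\tau,\tau')].$$

The last average equals $\int_0^\infty\{\mathbb E_w[f_v(\tau)1_{\tau>t}]\}^2dt$. By association,

$$\operatorname{var}\widehat A[v]\lesssim A[v]^2D'/q.\tag{8}$$

We deduce two bounds on the loss. First, $1+L(\widehat c)\le\widehat A[c_0]/(\Gamma A[c_0])$ and $\mathbb E\widehat A[c_0]^2\le3A[c_0]^2$. By (7), $\mathbb EL(\widehat c)\lesssim1/m_3$.

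Second, let $v_1,\dots,v_q$ be an $A$-orthonormal basis of $\mathbf 1^\perp$, and put $v_0=c_0/A[c_0]^{1/2}$. The variables $\xi_i=v_i^\top\widehat Av_0$ are centered because $c_0$ is optimal. For $h=\widehat c-c_0$, the optimality of $\widehat c$ gives $\Gamma A[h]\le\widehat A[h]=-h^\top\widehat Ac_0$. Hence $L(\widehat c)\le|\xi|^2/\Gamma^2$.

Polarization and (8) give $\operatorname{var}\xi_i\lesssim D'/q$. A centered Gaussian quadratic form has fourth moment at most $15$ times its squared variance, so $(\mathbb E|\xi|^4)^{1/2}\lesssim D'$. With (7), we obtain $\mathbb EL(\widehat c)\lesssim D'/m_3^2$.

If $D'>1/4$, the first bound proves the theorem. Otherwise $\Pr_w(x>1)\le1/2$, so $m_3\ge1/16$ and the second bound proves it. ∎

Theorem 3 involves $m_3$ where the lower bound involves $m_2$. To close this gap, let $\tau_*=2^{j_*-1}$ be the largest power of two not exceeding $T/(4q)$. The *capped SVO* $\widehat c_{\rm cap}$ minimizes, subject to $\mathbf 1^\top c=1$, the quadratic form with matrix

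$$\sum_{j\le j_*}\omega_j\widehat A_j+\Big(\sum_{j>j_*}\omega_j\frac{r(\tau_j)}{r(\tau_*)}\Big)\widehat A_{j_*}.$$

Scales above the cap are thus extrapolated as for a random walk. The method has the same closed form as the SVO and does not require knowledge of $K$.

**Theorem 4.** *There is $C_K$ such that, for all $p\ge2$, $T\ge C_Kp$, $J$ and $\omega$,*

$$\inf_{\widetilde c}\sup_{\mathcal P_K}\mathbb EL(\widetilde c)\ \asymp\ \sup_{\mathcal P_K}\mathbb EL(\widehat c_{\rm cap})\ \asymp\ \frac{\mathbb E_w\min(x,x',1)}{\mathbb E_w(1+x)^{-2}}.$$

*The same holds over $\mathcal G$. Scales longer than the record are allowed.*

*Proof:* By Theorem 2, it suffices to show that $\mathbb EL(\widehat c_{\rm cap})\lesssim\rho$. Put $\bar\tau=\min(\tau,\tau_*)$ and $\bar A=\mathbb E_wB_{\bar\tau}$, with optimal coefficients $\bar c$. The capped method is the SVO for $\bar A$. Since $q\bar\tau/T\le\min(x,1/4)$, Theorem 3 shows that its loss $\bar L$ for this criterion satisfies $\mathbb E\bar L\lesssim D\le1$.

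By (A2) and $\bar\tau/\tau\ge1/\{8(1+x)\}$,

$$(1+x)^{-2}f_v(\bar\tau)\lesssim f_v(\tau)\le f_v(\bar\tau).$$

Lemma 2 and association give $m_2\bar A[v]\lesssim A[v]\lesssim\bar A[v]$, and therefore

$$1+L(\widehat c_{\rm cap})\lesssim(1+\bar L)/m_2.\tag{9}$$

Let $\eta=\Pr_w(\tau>\tau_*)$. Scales above the cap have $x>1/4$, so $\eta^2\le4D$. We also have $|A[v]-\bar A[v]|\lesssim\eta f_v(\tau_*)$ and $f_v(\tau_*)\lesssim\bar A[v]$. Hence, for some $C_1$ depending only on $K$,

$$|A[v]-\bar A[v]|\le C_1\eta\bar A[v].$$

If $C_1\eta>1/2$, then $D\gtrsim1$ and (9) suffices. Otherwise $A[v]\asymp\bar A[v]$. For $h=\bar c-c_0$, the two optimality conditions give

$$A[h]=h^\top(A-\bar A)\bar c\le C_1\eta\,\bar A[h]^{1/2}\bar A[\bar c]^{1/2}.$$

Since $\bar A[\bar c]\le\bar A[c_0]\le2A[c_0]$, it follows that $A[h]\lesssim\eta^2A[c_0]$. The triangle inequality now gives $\mathbb EL(\widehat c_{\rm cap})\lesssim\mathbb E\bar L+\eta^2\lesssim D\le\rho$. ∎

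**Corollary 1.** *Under the conditions of Theorem 3, the SVO is minimax over $\mathcal P_K$ up to constants if $x_J\le1$, and also if all $\omega_j$ are equal.*

*Proof:* In the first case, Theorems 2 and 3 both give the order $D$. In the second, $w_j\asymp2^{j-J}$. Summing geometric series gives $D\asymp\min(x_J,1)$ and $m_2\asymp m_3\asymp(1+x_J)^{-1}$, so both give the order $x_J$. ∎

## V. Case Studies

### A. Case 1

We show that the cube in Theorem 3 is a property of the SVO itself. Consider a user who cares about both short-term and long-term performance.

**Theorem 5.** *There are universal $c_1,C>0$ with the following property. Let $\omega=(\frac12,0,\dots,0,\frac12)$, and write $\tau=\tau_J$ and $x=x_J$. Suppose that $T\ge4\tau$, $x\ge C$ and $\tau\ge x^3$. Then there are $p$ independent Gaussian sensors, one with white noise errors and the others with random walk errors, such that*

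$$\Pr\{L(\widehat c)\ge c_1x^3\}\ge\tfrac12,\qquad\mathbb EL(\widehat c_{\rm cap})\le C.$$

For instance, take $T=4\tau$ with $p$ large and $\tau\ge p^3$. The SVO then loses a factor of order $p^3$, whereas the minimax loss is at most of order $p^2$.

The mechanism is that of spurious regression [9]: many independent random walks can be combined so as to look very stable over the record. We quantify this by separating leading and trailing modes, as is done in randomized low-rank approximation [10].

*Proof:* The assumptions imply $q\ge4x$ and $T\ge qx^2$, so $q$ and $T/p$ are large. Also $1/(1+\tau)\le w_1\le3/(2\tau)$. Let the first sensor have white noise of variance $\sigma^2$, chosen below, and let the others be standard random walks. Put $\alpha=2\sigma^2w_1$. By (2),

$$A=\operatorname{diag}(a_1,I_q),\qquad\alpha\le a_1\le\alpha+3\sigma^2/\tau^2\le2\alpha.$$

In particular $A[c_0]\le2\alpha$.

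Let $Z$ be the matrix of increments of the random walks, and let $Y_t$ be their combination with coefficients $u\in\mathbb R^q$. Define $\varphi_t=\sum_{i\le t}(Y_i-\bar Y)$, where $\bar Y$ is the sample mean. Then $\varphi_0=\varphi_T=0$, and $\varphi=(\varphi_1,\dots,\varphi_{T-1})$ solves $\Lambda\varphi=-Zu$.

The Haar coefficients of $Y$ at scale $\tau$ are $(\varphi_t-2\varphi_{t-\tau}+\varphi_{t-2\tau})/(2\tau)$, so their squares sum to at most $4|\varphi|^2/\tau^2$. Let $\zeta_i^\top$ be the rows of $Z$ in the eigenbasis of $\Lambda$, which are independent standard Gaussian vectors. Then

$$\widehat A[(0,u)]\le\sum_{i=1}^{T-1}\Big(\frac{w_1}{T-1}+\frac{48}{\tau^3T\ell_i^2}\Big)(\zeta_i^\top u)^2.\tag{10}$$

Put $n=\lfloor q/20\rfloor$, and let $\Pi$ be the projection onto the orthogonal complement of $\zeta_1,\dots,\zeta_n$. Choose $u=\Pi\mathbf 1/|\Pi\mathbf 1|^2$, whose entries sum to one. Since $\mathbb E|(I-\Pi)\mathbf 1|^2=n$, Markov's inequality gives $|u|^2\le2/q$ with probability at least $0.9$.

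For this $u$, the first $n$ terms of (10) vanish, and the remaining $\zeta_i$ are independent of $u$. As $\sum_{i>n}\ell_i^{-2}\le T^4/(48n^3)$, the right side of (10) has conditional mean at most

$$|u|^2\Big(w_1+\frac{T^3}{\tau^3n^3}\Big)\lesssim\frac{|u|^2}{x^3}.$$

By Markov's inequality, there is a universal $C_2$ such that, with probability at least $0.8$,

$$\widehat A[\widehat c]\le\widehat A[(0,u)]\le\frac{C_2}{qx^3}.$$

On the other hand, apply (7) with all weight on the first level. For a universal $t_0>0$, with probability at least $0.9$, every $v$ satisfies

$$\widehat A[v]\ge w_1\widehat B_1[v]\ge t_0w_1B_1[v]\ge t_0\alpha v_1^2.$$

Choose $\sigma$ so that $\alpha=4C_2/(t_0qx^3)$. When both events occur, the first entry of $\widehat c$ is at most $1/2$. The other entries then sum to at least $1/2$, so $A[\widehat c]\ge1/(4q)$ and

$$1+L(\widehat c)\ge\frac1{8q\alpha}=\frac{t_0x^3}{32C_2}.$$

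This proves the first claim for $C$ large enough.

For the capped method, $\bar A=\operatorname{diag}(\bar a_1,I_q)$ with $\alpha\le\bar a_1\le\alpha+3\sigma^2/\tau_*^2$. Since $\tau_*>\tau/(8x)$ and $\tau\ge x^2$, we have $\bar a_1\asymp\alpha$. Hence $\bar A[v]\asymp A[v]$ and $\mathbb EL(\widehat c_{\rm cap})\lesssim1+\mathbb E\bar L\lesssim1$. ∎

### B. Case 2

The constants of Theorem 5 are too large to say anything about arrays of six or twelve sensors. Theorem 1, however, can be evaluated at the designs of [2]. The table does so for a criterion concentrated on the last level.

| Design in [2] | $p$ | Record | $J$ | Worst-case ratio | Time needed for ratio 1.1 |
|---|---|---|---|---|---|
| Simulations | 6 | 29 h at 10 Hz | 19 | at least 2.34 | over 184 h |
| Real data | 12 | 7.5 h at 200 Hz | 21 | at least 6.02 | over 92 h |

These figures limit what any fusion rule can guarantee with such records. They do not describe the particular arrays of [2], where the weights were also spread over several levels.

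## VI. Conclusions

We have determined, up to constants, the minimax loss in learning the coefficients of a virtual gyroscope for every weighting of the Haar scales. The result holds for Gaussian errors satisfying the slope condition (A2) and for $T\ge C_Kp$. In this setting, with $T\ge4\tau_J$, the SVO has the optimal order when $x_J\le1$ or when the weights are equal. For large arrays it can lose a cubic factor where at most a quadratic one is necessary, and capping its scales removes this gap.

The lower bounds extend to any class containing $\mathcal G$. Upper bounds for non-Gaussian errors and the exact minimax constants remain open.

## References

[1] R. J. Vaccaro and A. S. Zaki, "Reduced-drift virtual gyro from an array of low-cost gyros," *Sensors*, vol. 17, 2017.

[2] Y. Zhang, D. A. Cucci, R. Molinari and S. Guerrier, "Scale-wise variance minimization for optimal virtual signals: An approach for redundant gyroscopes," arXiv:2106.15997, 2021.

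[3] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[4] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[5] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu, "Least squares regression with Markovian data: Fundamental limits and algorithms," arXiv:2006.08916, 2020.

[6] I. Ziemann, S. Tu, G. J. Pappas and N. Matni, "The noise level in linear regression with dependent data," arXiv:2305.11165, 2023.

[7] Z. Burda and A. Jarosz, "Cleaning large-dimensional covariance matrices for correlated samples," arXiv:2107.01352, 2021.

[8] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd ed., Springer, 1991, Sec. 5.8.

[9] P. C. B. Phillips, "New tools for understanding spurious regressions," *Econometrica*, vol. 66, 1998.

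[10] N. Halko, P. G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

[11] M. Rudelson and R. Vershynin, "Non-asymptotic theory of random matrices: Extreme singular values," *Proc. ICM*, 2010.

[12] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

## Appendix

### A. Proof of Lemma 1

Put $R=(H+\kappa I)^{-1}$ and $u=\operatorname{tr}R$. Fix an index $i$, drop it from the notation, and let $\phi=1/(1+\mu u)$. Differentiating with respect to $\zeta$ gives

$$\operatorname{div}(R\zeta)=u-\mu uR[\zeta]-\mu R^2[\zeta],\qquad\nabla\phi=2\mu^2\phi^2R^2\zeta.$$

Since $\|R\|\le1/\kappa$, Gaussian integration by parts applies to the field $\phi R\zeta$. After rearranging, it yields

$$\mathbb ER[\zeta]=\mathbb E\{\phi u-\mu\phi R^2[\zeta]+2\mu^2\phi^2R^3[\zeta]\}.$$

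Because $R^3\preceq uR^2$ and $\mu\phi u\le1$, the last two terms sum to at most $R^2[\zeta]/u$. Multiplying by $\mu_i$ and summing over $i$ gives

$$q-\kappa\mathbb Eu=\mathbb E\operatorname{tr}(RH)\le\sum_i\mathbb E\frac{\mu_iu}{1+\mu_iu}+\mathbb E\frac{\operatorname{tr}(R^2H)}u.$$

The last term is at most one. Apply Jensen's inequality to the sum and let $\kappa\downarrow0$. ∎

### B. Proof of Lemma 2

From (2) and the bounds on $r(\tau)$,

$$\frac{16\sin^4(\tau\lambda/2)}{\tau^3s^4}\le k_\tau\le\min\Big(\frac{3\tau}2,\frac{24}{\tau^3s^4}\Big).$$

Condition (A2) gives $d_v(s)\le K(1+\tau^2s^2)f_v(\tau)$. Hence $k_\tau d_v\lesssim f_v(\tau)e_\tau$, and $B_\tau[v]\lesssim f_v(\tau)$ by (3).

For $s\ge s_1$, we have $k_\tau d_v\le24K\tau^{-3}s_1^{-4}d_v(s_1)$. If $s_0\le s<s_1$, then $s_1=1/\tau$ and $k_\tau d_v\le\frac32K\tau d_v(s_1)$. This proves the first inequality in (6).

On the band $\pi s_1/2\le\lambda\le\pi s_1$, we have $s_1\le s\le\pi s_1$ and $d_v(s)\ge d_v(s_1)/K$. There $\tau\lambda/2$ runs over an interval $[a,2a]$ with $a\ge\pi/4$. The mean of $\sin^4$ over such an interval is bounded below, since it is positive, continuous in $a$, and tends to $3/8$. Integrating over the band proves the second inequality in (6). Taking $s_0=0$ gives $B_\tau[v]\gtrsim f_v(\tau)$. ∎

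### C. Proof of Lemma 3

We use the usual combination of a net and a small-ball bound [11], with a net adapted to $G$. Condition on $G$ and put $n=12p$. For a unit vector $v$, the variable $|Fv|^2$ is a sum of independent $\chi_1^2$ variables with weights in $[0,1/n]$ that sum to one. Its moment generating function therefore satisfies, for $h>0$,

$$\mathbb Ee^{-h|Fv|^2}\le(1+2h/n)^{-n/2},\qquad\mathbb Ee^{n|Fv|^2/4}\le e^{n/2}.$$

Taking $h=n/(2t)$ gives $\Pr(|Fv|^2\le t)\le(et)^{6p}$. Anderson's inequality [12] states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. The same bound thus holds for $|(F+G)v|^2$.

The second estimate, with a $1/2$-net of the sphere of size at most $5^p$, gives

$$\Pr(\|F\|^2>1/t)\le\{5e^{6-3/(4t)}\}^p.$$

For $t\le1$, define the norm $\|v\|_t=\max(|v|,\sqrt t|Gv|/2)$ and the set $\mathcal S=\{v:|v|=1,\ \|v\|_t\le1\}$. By the volume bound, $\mathcal S$ contains a $t$-net in this norm with at most $(3/t)^p$ points.

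Suppose that $\|F\|^2\le1/t$ and that $|(F+G)v|^2\le t$ for some unit vector $v$. Then $|Gv|\le2/\sqrt t$, so $v\in\mathcal S$. A nearest net point $v'$ satisfies $|(F+G)v'|\le\sqrt t+\sqrt t+2\sqrt t=4\sqrt t$. A union bound gives

$$\Pr(\lambda_{\min}\le t)\le\{3(16e)^6t^5\}^p+\{5e^{6-3/(4t)}\}^p.$$

For $t$ below a universal constant, both expressions in braces are less than one, and the right side is at most a universal multiple of $t^5$. Consequently $\mathbb E\lambda_{\min}^{-4}=\int_0^\infty4t^{-5}\Pr(\lambda_{\min}\le t)\,dt$ is bounded by a universal constant. ∎
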